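\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Not}{\mathit{not}\,}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Lang}{\mathcal L}
\newcommand{\LNot}{\mathcal L_{\mathit{not}}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\CnNot}{\mathit{Cn}_{\mathit{not}}}
\newcommand{\objI}{I_{\mathit{obj}}}
\newcommand{\defI}{I_{\mathit{not}}}
\newcommand{\Def}{\mathcal{NOT}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\hT}{\widehat\Theta}
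\newcommand{\gfp}{\mathcal N^\diamond}
\newcommand{\hgfp}{\widehat{\mathcal N}^\diamond}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Thy}{Th}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{Static Expansions of\\ Arbitrary Propositional Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brass, Dix and Przymusinski described the least static expansion of a finite
super logic program in two ways: by a propositional fixed point iteration, and
by an operator on valuations of the default atoms. They asked whether the first
description holds for infinite programs, and conjectured that the second does
not.

We extend both descriptions to all static expansions of all propositional
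knowledge bases. These may have any cardinality, and default negation may be
nested or occur in clause heads. The syntactic iteration has to be continued
into the transfinite, and the model-theoretic operator has to admit limits of
minimal models. The fixed points of either operator then correspond bijectively
to the static expansions.

Without the limits, models are lost, which proves the conjecture. Nevertheless,
if no default atom occurs in a head, the original operator still yields exactly
the right consequences. This covers all infinite super logic programs, and it
can fail when default atoms occur in heads. We also give sharp ordinal bounds on
the length of the syntactic iteration for infinite knowledge bases.
\end{abstract}

\section{Introduction}

In Przymusinski's \emph{static semantics} \cite{Prz95,Prz97}, the default
negation $\Not F$ expresses that $F$ fails in all minimal models. This one
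principle covers both the well-founded semantics of normal programs and the
minimal model semantics of positive disjunctive programs. Its formal definition,
however, is hard to work with. A static expansion is a modal theory that
contains formulae of every nesting depth, however simple the program is.

Brass, Dix and Przymusinski \cite{BDP} showed how to avoid the modal theory.
Their two main results, a fixed point characterization (Theorem~3.1 there) and a
model-theoretic one (Theorem~4.3 there), work in a small propositional
sublanguage. Both are subject to three restrictions:
\begin{enumerate}
\item \emph{The program is finite.} Ground instantiations of programs with
function symbols are in general excluded. The remarks that close Appendices~B
and~C of \cite{BDP} conjecture that the model-theoretic characterization fails
for infinite programs, and leave the fixed point characterization open.
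\item \emph{It is a super logic program.} Default negation may not be nested,
occur in a head, or be applied to a non-positive formula.
\item \emph{Only the least static expansion is described.} The others, among
them those that represent stable models, are not treated.
\end{enumerate}

We remove all three restrictions. For propositional knowledge bases of any
cardinality we prove the following:
\begin{enumerate}
\item Take any sublanguage that contains the knowledge base and the arguments of
its own default atoms. Restriction to it is an order isomorphism from the static
expansions onto the fixed points of a propositional operator
(Theorem~\ref{th:fix}). For super programs this is the operator of \cite{BDP}.
So the open question has a positive answer if the iteration may be transfinite.
\item The static expansions also correspond bijectively to the fixed points of
the model-theoretic operator, once limits of minimal models are admitted
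(Theorem~\ref{th:model}). Limits are needed even for positive programs, which
proves the conjecture (Example~\ref{ex:conj}).
\item If no default atom occurs in a head, the operator without limits finds a
dense set of models, and therefore answers every query in the sublanguage
correctly (Theorem~\ref{th:rational}). The assumption on heads cannot be dropped
(Example~\ref{ex:heads}).
\item The syntactic iteration takes at most $\omega$ steps if minimality is
axiomatizable. It takes at most $\CK$ steps for a recursively enumerable
knowledge base in a recursive sublanguage, and fewer than $\kappa^+$ steps if
the sublanguage has at most $\kappa\ge\aleph_0$ default atoms. The last two
bounds are sharp for normal programs (Theorems~\ref{th:omega}
and~\ref{th:length}).
\end{enumerate}
The two bijections go beyond \cite{BDP} for finite super programs as well.

Section~\ref{sec:kb} fixes the notation. Sections~\ref{sec:fix}
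and~\ref{sec:model} present the two characterizations, and
Section~\ref{sec:length} deals with the length of the iteration. Earlier work is
discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.
The longer proofs are collected in the Appendix.

\section{Knowledge Bases and Static Expansions}\label{sec:kb}

\subsection{Syntax}

Let $\At$ be a set of \emph{objective atoms}, of any cardinality. The language
$\LNot$ is generated from $\At$, $\true$ and $\false$ by the Boolean connectives
and the unary operator $\mathit{not}$. A formula $\Not G$ is a \emph{default
atom} and is treated as a propositional letter. A \emph{knowledge base} is any
set $T\subseteq\LNot$. It is propositionally equivalent to a set of clauses
\[
\begin{array}{l}
B_1\land\dots\land B_m\land\Not G_1\land\dots\land\Not G_k\\
\qquad\qquad\to A_1\lor\dots\lor A_l\lor\Not F_1\lor\dots\lor\Not F_n
\end{array}
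\]
with $A_i,B_i\in\At$. We call $T$ \emph{rational} if the clauses can be chosen
with $n=0$. A \emph{super program}, in the clause form of
\cite[Proposition~2.5]{BDP}, is a set of clauses in which $n=0$ and each $G_i$
is a conjunction of objective atoms. It is \emph{normal} if, in addition, $l=1$
and the $G_i$ are objective atoms.

\subsection{Reduced Languages and Minimal Models}

\begin{definition}[Admissible Sets]
For $\Phi\subseteq\LNot$, let $\Lang_\Phi$ be the propositional language over
$\At\cup\{\Not G:G\in\Phi\}$. The set $\Phi$ is \emph{admissible} for $T$ if
$\true\in\Phi$ and $T\cup\Phi\subseteq\Lang_\Phi$.
\end{definition}

The least admissible set, $\Phi_T$, consists of $\true$ and all $G$ such that
$\Not G$ occurs in $T$ at some depth. The greatest is $\LNot$ itself. For a
super program, the set $\Phi^*$ of all conjunctions of objective atoms
(including the empty one, $\true$) is admissible, and $\Lang_{\Phi^*}$ is the
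language $\Lang^*_{\mathit{not}}$ of \cite{BDP}. We write $S|\Phi$ for
$S\cap\Lang_\Phi$.

A \emph{$\Phi$-interpretation} is a pair $I=(\objI,\defI)$. Here
$\objI\subseteq\At$, and the \emph{default part} $\defI$ assigns truth values to
the atoms $\Not G$ with $G\in\Phi$. As in \cite[Definition~4.1]{BDP}, we always
require $\Not\true$ to be false. The set of these \emph{default valuations} is
$\Def$. Propositional consequence in $\Lang_\Phi$, with this convention, is
denoted by $\models$ and $\Cn$. If $\Phi\subseteq\Phi'$, a
$\Phi'$-interpretation has a \emph{reduct} to $\Phi$, obtained by forgetting the
additional default atoms.

An interpretation $J$ lies \emph{below} $I$ if $J_{\mathit{not}}=\defI$ and
$J_{\mathit{obj}}\subseteq\objI$. A model of $S\subseteq\Lang_\Phi$ is
\emph{minimal} if no other model of $S$ lies below it. Let $\Min(S)$ be the set
of minimal models, and write $S\models_{\min}F$ if all of them satisfy $F$. Let
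$\Val(S)$ be the set of default parts of models of $S$. Note that a
$\Phi'$-interpretation is a minimal model of $S\subseteq\Lang_\Phi$ iff its
reduct is.

A \emph{condition} is a finite set of default atoms, negated default atoms and
negated objective atoms. If it holds in $I$, it holds in every interpretation
below $I$. The next fact is familiar from closed world reasoning
\cite{Min82,GPP89}.

\begin{proposition}[Finite Witnesses]\label{prop:wit}
Let $S\subseteq\Lang_\Phi$ and $F\in\Lang_\Phi$.
\begin{enumerate}
\item Below every model of $S$ there is a minimal model of $S$.
\item If $I\in\Min(S)$ and $I\models F$, then $S\cup\Gamma\models F$ for some
condition $\Gamma$ true in $I$.
\item $F$ holds in some minimal model of $S$ iff there is a condition $\Gamma$
such that $S\cup\Gamma$ is consistent and entails $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each formula has finitely many atoms, so the intersection of a chain of models
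is a model. Zorn's lemma gives (1). In (2), $I$ is the only model of $S$ that
satisfies all conditions true in $I$, and compactness applies. Part (3) follows
from (1) and (2).
\end{proof}

\subsection{Static Expansions}

The modal closure $\CnNot(T)$ is the least subset of $\LNot$ that contains $T$
and the axioms
\[
\text{(CA)}\quad \Not\false,\ \ \lnot\Not\true,\qquad\qquad
\text{(DA)}\quad \Not(F\lor G)\leftrightarrow\Not F\land\Not G,
\]
and is closed under propositional consequence and the rule
\[
\text{(IR)}\quad\text{from } F\leftrightarrow G
\text{ infer } \Not F\leftrightarrow\Not G.
\]

\begin{definition}[Static Expansions \cite{Prz97,BDP}]
Let
\[
\Psi(S)=\CnNot\bigl(T\cup\{\Not F: F\in\LNot,\ S\models_{\min}\lnot F\}\bigr).
\]
A \emph{static expansion} of $T$ is a set $S\subseteq\LNot$ with $S=\Psi(S)$.
The least one is the \emph{static completion}~$\overline T$.
\end{definition}

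Our convention on $\Not\true$ does not change $\Psi$, because $\lnot\Not\true$
is an axiom and $\Not F$ is derivable from $\Not(F\land\lnot\Not\true)$. The
inconsistent theory $\LNot$ is always a static expansion.

\section{Fixed Point Characterization of Static Expansions}\label{sec:fix}

Fix a knowledge base $T$ and an admissible set $\Phi$. We use the operator of
\cite[Theorem~3.1]{BDP}, with $\Phi$ in place of $\Phi^*$.

\begin{definition}[Implication Operator]
For a set $\cO$ of $\Phi$-interpretations, $\Imp_\Phi(\cO)$ is the set of all
formulae
\[
\Not G_1\land\dots\land\Not G_m\to\Not G_0
\qquad(m\ge0,\ \ G_0,\dots,G_m\in\Phi)
\]
whose \emph{test} $\lnot G_1\land\dots\land\lnot G_m\to\lnot G_0$ holds in every
member of $\cO$. For $S\subseteq\Lang_\Phi$, put
\[
\Delta_\Phi(S)=\Cn\bigl(T\cup\Imp_\Phi(\Min(S))\bigr).
\]
Let $T^0=\Cn(T)$ and $T^{\alpha+1}=\Delta_\Phi(T^\alpha)$, and let
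$T^\lambda=\bigcup_{\alpha<\lambda}T^\alpha$ for limit ordinals $\lambda$.
\end{definition}

This operator uses no modal inference, and it never leaves $\Lang_\Phi$. Even
so, it retains all information about the static expansions.

\begin{theorem}[Fixed Point Characterization]\label{th:fix}
Let $T$ be any knowledge base, and let $\Phi$ be admissible for $T$.
\begin{enumerate}
\item The map $S\mapsto S|\Phi$ is a bijection from the static expansions of $T$
onto the fixed points of $\Delta_\Phi$. For static expansions $S_1,S_2$ we have
$S_1\subseteq S_2$ iff $S_1|\Phi\subseteq S_2|\Phi$.
\item The sequence $(T^\alpha)$ is increasing, and it is eventually equal to
$\overline T|\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:fix}.
\end{proof}

For a super program and $\Phi=\Phi^*$, part (2) is the extension of
\cite[Theorem~3.1]{BDP} to infinite programs. Section~\ref{sec:length} shows
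that the transfinite stages cannot be avoided. The freedom to choose $\Phi$ is
useful too. To decide whether an arbitrary query $F$ belongs to $\overline T$,
one needs only the default atoms that occur in $T$ or in $F$.

\section{Model-Theoretic Characterization of Static Expansions}\label{sec:model}

\subsection{Limits of Minimal Models}

For a set $\cO$ of $\Phi$-interpretations, let $\Thy(\cO)$ be the set of
$\Lang_\Phi$-formulae true in all its members. The \emph{closure} $\cl\cO$ is
the set of models of $\Thy(\cO)$. Thus $J\in\cl\cO$ iff every formula true in
$J$ is true in some member of $\cO$. This is the closure in the product
topology, and we call its members \emph{limits} of $\cO$.

\begin{definition}[Operators on Default Valuations]\label{def:ops}
\mbox{}
\begin{enumerate}
\item For $\cN\subseteq\Def$, let $\Mod_T(\cN)$ be the set of models of $T$ with
default part in $\cN$, and let $\Omega(\cN)=\Mod_T(\cN)\cap\Min(T)$.
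\item The valuation \emph{given by} a non-empty set $\cX$ of interpretations
makes $\Not G$ true iff every member of $\cX$ satisfies $\lnot G$.
\item $\Pi(\cO)$ is the set of valuations in $\Val(T)$ that are given by a
non-empty subset of $\cO$.
\item $\Theta(\cN)=\Pi(\Omega(\cN))$ and $\hT(\cN)=\Pi(\cl\Omega(\cN))$.
\end{enumerate}
Both $\Theta$ and $\hT$ preserve inclusion. Their greatest fixed points under
inclusion are denoted by $\gfp$ and $\hgfp$.
\end{definition}

If $\Phi=\Phi^*$, the valuation given by $\cX$ depends only on the objective
parts of its members. For a super program $P$, our $\Theta$ is therefore the
operator $\Theta_P$ of \cite[Definition~4.2]{BDP}, and $\gfp$ is the fixed point
considered there.

\begin{theorem}[Model-Theoretic Characterization]\label{th:model}
Let $T$ be any knowledge base, and let $\Phi$ be admissible for $T$.
\begin{enumerate}
\item The map $S\mapsto\Val(S|\Phi)$ is a bijection from the static expansions
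of $T$ onto the fixed points of $\hT$. The map and its inverse reverse
inclusion.
\item If $S$ corresponds to $\cN$, then $\Mod_T(\cN)$ is the set of reducts of
models of $S$, and $\Omega(\cN)$ is the set of reducts of minimal models of $S$.
\item $\overline T$ corresponds to $\hgfp$. If $\hT$ is iterated from $\Def$,
with intersections at limit ordinals, then stage $\alpha\ge1$ equals
$\Val(T^\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:model}.
\end{proof}

When there are only finitely many default atoms, we obtain a finite
representation of every static expansion.

\begin{corollary}[Finitely Many Default Atoms]\label{cor:finite}
If $\Phi$ is finite, then $\hT=\Theta$. A knowledge base in which $k$ distinct
default atoms other than $\Not\true$ occur, at any depth, has at most $u(k)$
static expansions. Here $u(k)$ is the number of families of subsets of a
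$k$-element set that are closed under binary union, the empty family included.
The bound is attained for every $k$.
\end{corollary}

\begin{proof}
If $\Phi$ is finite, each $J\in\cl\cO$ agrees with some member of $\cO$ on all
$G\in\Phi$. Hence $\Pi(\cl\cO)=\Pi(\cO)$.

Take $\Phi=\Phi_T$, and identify a valuation with the set of those
$G\in\Phi\setminus\{\true\}$ for which it makes $\Not G$ false. The valuation
given by $\cX_1\cup\cX_2$ is the union of those given by $\cX_1$ and $\cX_2$. So
every fixed point of $\Theta$ is the intersection of $\Val(T)$ with a
union-closed family, and the bound follows from Theorem~\ref{th:model}.

For $T=\{p_i\lor\Not p_i:1\le i\le k\}$, the only minimal model with default
part $D$ has objective part $D$. Thus $\Theta(\cN)$ is the closure of $\cN$
under binary union, and there are $u(k)$ fixed points.
\end{proof}

\begin{example}
Let $P=\{p\gets\Not q,\ q\gets\Not p\}$, and write valuations as in the last
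proof. The valuations $\emptyset,\{p\},\{q\},\{p,q\}$ have minimal models with
objective parts $\{p,q\},\{p\},\{q\},\emptyset$, respectively. The non-empty
fixed points of $\Theta$ are $\{\{p\}\}$, $\{\{q\}\}$, and the four families
that contain both $\emptyset$ and $\{p,q\}$. So $P$ has six consistent static
expansions.

The first two represent the stable models. The other four leave $p$ and $q$
undefined, and differ in which of $\Not p\to\Not q$ and $\Not q\to\Not p$ they
contain. Since $P$ has three partial stable models, the correspondence quoted in
\cite[Theorem~2.16(4)]{BDP} is one-to-one only after such expansions are
identified.
\end{example}

\begin{remark}\label{rem:cons}
If $\Val(T)=\Def$, then $\hgfp\ne\emptyset$, because every $T^\alpha$ is
consistent. Indeed, a consistent $T^\alpha$ has a minimal model $J$, and the
valuation given by $\{J\}$ lies in $\Val(T^{\alpha+1})$. At limit ordinals we
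use compactness.
\end{remark}

We can now prove the conjecture of \cite{BDP}, using the program suggested
there.

\begin{example}[Limits Are Necessary]\label{ex:conj}
Let
\[
P=\{q_i\lor r_i:i\in\mathbb N\}\cup\{r_i\lor p:i\in\mathbb N\},
\]
and let $\Phi$ be any admissible set containing the objective atoms, for
instance $\Phi^*$. Call a valuation \emph{exceptional} if it makes $\Not p$
false and every $\Not q_i$ true.

For every default part, the objective parts of the minimal models are
$R=\{r_i:i\in\mathbb N\}$ and the sets
\[
M_Z=\{p\}\cup\{q_i:i\in Z\}\cup\{r_i:i\notin Z\}
\qquad(\emptyset\ne Z\subseteq\mathbb N).
\]
A minimal model containing $p$ contains some $q_i$. Hence $\Theta(\Def)$, and
with it $\gfp$, has no exceptional member.

By Remark~\ref{rem:cons} we can choose $D\in\hgfp$. A formula true in
$J=(R\cup\{p\},D)$ is true in $(M_{\{j\}},D)$ for all large $j$. So
$J\in\cl\Omega(\hgfp)$. The valuation given by $\{J\}$ is exceptional and lies
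in $\hT(\hgfp)=\hgfp$. By Theorem~\ref{th:model}, it comes from a model of
$\overline P$. Thus parts (2) and (3) of \cite[Theorem~4.3]{BDP} fail for $P$.
\end{example}

\subsection{Rational Knowledge Bases}

A valuation that is lost at one stage is missing when the minimal models of the
next stage are computed. The loss can therefore lead to wrong answers.

\begin{example}[Default Atoms in Heads]\label{ex:heads}
With $P$ and $\Phi$ as in Example~\ref{ex:conj}, and further objective atoms
$a,b\in\Phi$, let
\[
T=P\cup\{a\lor b,\ \ b\gets\Not p\}\cup\{b\lor\Not q_i:i\in\mathbb N\}.
\]
We still have $\Val(T)=\Def$. For a fixed default part, the new clauses
constrain only $a$ and $b$, and there is a minimal model containing $a$ iff the
default part is exceptional. The argument of Example~\ref{ex:conj}, with $b$
added to the objective parts, shows that $\hgfp$ has an exceptional member and
$\gfp$ has none.

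Hence $a$ is false throughout $\Omega(\gfp)$, and $\Not a$ is true throughout
$\gfp$. On the other hand, some $J\in\Omega(\hgfp)$ satisfies $a$. The valuation
given by $\{J\}$ lies in $\hgfp$ and falsifies $\Not a$. So
$\Not a\notin\overline T$, although $\Theta$ derives $\Not a$.
\end{example}

For rational knowledge bases, and so for all super programs, this never happens.

\begin{theorem}[Correctness of the Operator without Limits]\label{th:rational}
Let $T$ be a rational knowledge base of any cardinality, and let $\Phi$ be
admissible for $T$.
\begin{enumerate}
\item The restrictions $S|\Phi$ of the static expansions of $T$ are exactly the
theories $\Thy(\Mod_T(\cN))$, where $\cN$ is a fixed point of $\Theta$.
\item $\overline T|\Phi=\Thy(\Mod_T(\gfp))$. The set of reducts of models of
$\overline T$ is $\cl\Mod_T(\gfp)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:rational}.
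\end{proof}

The theorem has a consequence for Kripke semantics. In a Kripke structure,
$\Not G$ holds at a world iff $G$ fails at all worlds it sees. If every world
sees some world, each world determines an interpretation of $\LNot$. Call such a
structure a \emph{$T$-structure} if every world is a model of $T$ and every
world that is seen is a minimal model of $T$. It is shown in
\cite[Corollary~A.4]{BDP} that $\overline T$ is valid in all $T$-structures. We
obtain the converse.

\begin{corollary}[Kripke Completeness]
If $T$ is rational, then $\overline T$ is the set of formulae valid in all
$T$-structures. For the non-rational $T$ of Example~\ref{ex:heads} it is not.
\end{corollary}

\begin{proof}
Let $\Phi=\LNot$, and let $T$ be arbitrary. The set $\cN$ of default parts of
the worlds of a $T$-structure satisfies $\cN\subseteq\Theta(\cN)$. So
$\cN\subseteq\gfp$, and all worlds lie in $\Mod_T(\gfp)$.

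Conversely, if $\Mod_T(\gfp)$ is non-empty, take it as the set of worlds. Let
each $I$ see a non-empty subset of $\Omega(\gfp)$ that gives $\defI$. By
induction on formulae, truth at the world $I$ is truth in the interpretation
$I$. Hence this is a $T$-structure.

The formulae valid in all $T$-structures thus form the set
$\Thy(\Mod_T(\gfp))$. Now apply Theorem~\ref{th:rational} and
Example~\ref{ex:heads}.
\end{proof}

\section{Length of the Iteration}\label{sec:length}

The \emph{closure ordinal} of $T$ and $\Phi$ is the least $\alpha$ with
$T^\alpha=T^{\alpha+1}$. We first identify knowledge bases that need neither
limits nor stages beyond $\omega$.

We say that \emph{minimality is axiomatizable} for $T$ if $\Min(T)$ is the set
of models of some $T_{\min}\subseteq\Lang_{\Phi_T}$. The same $T_{\min}$ then
works for every admissible $\Phi$. There are two basic cases:
\begin{enumerate}
\item $T$ is finite. One formula lists the minimal models on the atoms of $T$,
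and all other objective atoms are declared false.
\item $T$ consists of clauses without objective body atoms, and each objective
atom occurs in only finitely many heads. For a fixed default part the models are
then closed upwards. So a model is minimal iff no single true atom can be made
false, and for each atom this is expressed by a formula. This is the completion
used in \cite{BDP99}.
\end{enumerate}

\begin{theorem}[Axiomatizable Minimality]\label{th:omega}
Suppose that minimality is axiomatizable for $T$, and let $\Phi$ be admissible.
Then the closure ordinal is at most $\omega$, and
\[
\hgfp=\gfp=\bigcap_{n\in\mathbb N}\Theta^n(\Def),
\qquad \overline T=\Psi(T).
\]
\end{theorem}

In general the iteration is much longer. Below, $\CK$ is the least non-recursive
ordinal.

\begin{theorem}[Closure Ordinals]\label{th:length}
Let $\Phi$ be admissible for $T$, and let $\kappa$ be an infinite cardinal.
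\begin{enumerate}
\item If $|\Phi|\le\kappa$, the closure ordinal is less than $\kappa^+$.
\item If $\At$ and $\Phi$ are recursive and $T$ is recursively enumerable, then
the closure ordinal is at most $\CK$, and $\overline T$ is a $\Pi^1_1$ set.
\item Both bounds are sharp for normal programs and $\Phi=\Phi^*$. For each
$\alpha<\kappa^+$, some normal program over at most $\kappa$ atoms has closure
ordinal at least $\alpha$. Some recursive normal program has closure ordinal
$\CK$ and a $\Pi^1_1$-complete static completion.
\end{enumerate}
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:length}.
\end{proof}

Part (2) applies to the ground instantiation of every finite super program with
function symbols.

\section{Related Work}\label{sec:related}

\subsection{Super Logic Programs}

The closest work is \cite{BDP}, and we know of no later extension of its two
characterizations to infinite programs. The operators $\Delta_{\Phi^*}$ and
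$\Theta$ come from that paper, as do the program and the candidate valuation in
Example~\ref{ex:conj}. We also reuse three of its arguments. Our
Lemma~\ref{lem:theories}(1) is its Lemma~C.1. The modal derivation in
Lemma~\ref{lem:full} is its Lemma~B.4. Lemma~\ref{lem:rep} adds compactness to
the choice of a largest witnessing set in its Lemma~B.5.

The overall argument is different. In \cite{BDP}, the syntactic result is
deduced from the model-theoretic one, which rests on a Kripke structure. Here
the main step is that $\Delta$ commutes with restriction to a sublanguage.
Theorem~\ref{th:rational} needs a separate approximation argument.

\subsection{Other Work on the Static Semantics}

The existence of $\overline T$ is due to Przymusinski \cite{Prz95,Prz97}. The
equation $\overline T=\Psi(T)$ for finite knowledge bases goes back to
\cite{BDP99}, and Theorem~\ref{th:omega} extends it. Brass, Dix, Niemel\"a and
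Przymusinski \cite{BDNP01} proved that a restricted version of the static
semantics coincides with the disjunctive well-founded semantics D-WFS; see also
the comparison by Wang and Zhou \cite{WZ05}. Our results concern the
unrestricted semantics.

\subsection{Autoepistemic and Modal Logic}

In Moore's autoepistemic logic, a stable expansion is determined by the modal
subformulae of the premises that it contains \cite{Nie91}.
Theorem~\ref{th:fix}(1) is an analogue for static expansions, which require a
set of valuations instead of a single one. The iteration of $\Theta$ resembles
Pratt's elimination method \cite{Pra79}. The idea that a world should see a
closed set of worlds, which underlies Lemma~\ref{lem:rep}, is standard in the
topological semantics of modal logic \cite{Esa74,KKV04}.

\subsection{Infinite Logic Programs}

Chomicki and Subrahmanian \cite{CS90} located the generalized closed world
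assumption in the arithmetical hierarchy, and we use
Proposition~\ref{prop:wit}(3) in the same spirit. Schlipf \cite{Sch95} showed
that the well-founded semantics is $\Pi^1_1$-complete over infinite Herbrand
universes. The programs in Theorem~\ref{th:length}(3) are the usual examples for
that semantics. Part (2) of the theorem shows that disjunction, nesting and
default atoms in heads do not lead beyond $\Pi^1_1$.

\section{Conclusion}\label{sec:concl}

Every static expansion of a propositional knowledge base is determined by its
restriction to the objective atoms and the default atoms occurring in the
knowledge base. The possible restrictions are the fixed points of a
propositional operator, and their default parts form the fixed points of a
model-theoretic one.

This settles the two problems on infinite programs raised in \cite{BDP}. The
fixed point characterization holds with transfinite iteration, and $\omega$
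steps do not suffice in general. The model-theoretic characterization fails as a
description of all models. For super programs, and for all rational knowledge
bases, it still describes the consequences exactly.

Like \cite{BDP}, we have treated default negation only. The knowledge operator
of the full logic of \cite{Prz97} is not covered.

\appendix

\section{Proof of the Fixed Point Characterization
(Theorem~\ref{th:fix})}\label{app:fix}

Throughout the Appendix, $\Phi\subseteq\Phi'$ are admissible for $T$. A formula
is \emph{subjective} if it is a Boolean combination of default atoms. A
\emph{$T$-theory over $\Phi$} is a set $\Cn(T\cup B)$, where
$B\subseteq\Lang_\Phi$ consists of subjective formulae. Every value of
$\Delta_\Phi$ is a $T$-theory. By compactness, so is the union of a non-empty
chain of $T$-theories.

\begin{lemma}\label{lem:theories}
\mbox{}
\begin{enumerate}
\item If $S$ is a $T$-theory over $\Phi$, then its set of models is
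$\Mod_T(\Val(S))$, and $\Min(S)=\Omega(\Val(S))$.
\item For $T$-theories over $\Phi$, we have $S_1\subseteq S_2$ iff
$\Val(S_2)\subseteq\Val(S_1)$. In that case $\Min(S_2)\subseteq\Min(S_1)$ and
$\Delta_\Phi(S_1)\subseteq\Delta_\Phi(S_2)$.
\item If $S'$ is a $T$-theory over $\Phi'$, then $S'|\Phi$ is a $T$-theory over
$\Phi$. Its models are the reducts of the models of $S'$, and its minimal models
are the reducts of the minimal models of $S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The truth of a subjective formula depends only on the default part, and this
part is fixed during minimization. This gives (1). Part (2) follows because
$T$-theories are closed under consequence.

For (3), let $B$ be the set of subjective formulae in $S'|\Phi$, and let $I$ be
a $\Phi$-model of $T\cup B$. Each finite conjunction of default literals true in
$I$ is consistent with $S'$, since otherwise its negation would be in $B$. By
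compactness, $\defI$ extends to some $D'\in\Val(S')$. The interpretation
$(\objI,D')$ satisfies $T$, so it is a model of $S'$ by (1).

Thus every model of $T\cup B$ is the reduct of a model of $S'$. Every such
reduct satisfies $S'|\Phi$, which contains $T\cup B$. So these three classes of
interpretations coincide, and $S'|\Phi=\Cn(T\cup B)$. By (1), the minimal models
of $S'$ and of $S'|\Phi$ are those of their models that are minimal for $T$. An
interpretation is minimal for $T$ iff its reduct is, which proves the last
claim.
\end{proof}

The next lemma explains why limits appear.

\begin{lemma}\label{lem:rep}
Let $\cO$ be a set of $\Phi$-interpretations. A valuation $D\in\Def$ satisfies
$\Imp_\Phi(\cO)$ iff it is given by a non-empty subset of $\cl\cO$.
\end{lemma}

\begin{proof}
Let $D$ be given by $\cX\subseteq\cl\cO$, and consider an implication in
$\Imp_\Phi(\cO)$ whose premises $\Not G_1,\dots,\Not G_m$ hold in $D$. Every
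member of $\cX$ satisfies $\lnot G_1,\dots,\lnot G_m$. It also satisfies the
test, which is in $\Thy(\cO)$. So it satisfies $\lnot G_0$, and
$D\models\Not G_0$.

Conversely, let $D\models\Imp_\Phi(\cO)$, and let $\cX$ be the set of models of
\[
U=\Thy(\cO)\cup\{\lnot G:G\in\Phi,\ D\models\Not G\}.
\]
Then $\cX\subseteq\cl\cO$. Suppose that $G_0\in\Phi$ and
$D\not\models\Not G_0$. Whenever $\Not G_1,\dots,\Not G_m$ hold in $D$, the
implication from them to $\Not G_0$ fails in $D$, so it is not in
$\Imp_\Phi(\cO)$. Hence some member of $\cO$ satisfies
$\lnot G_1\land\dots\land\lnot G_m\land G_0$. By compactness $U\cup\{G_0\}$ has
a model, that is, $G_0$ holds in some member of $\cX$. The case $G_0=\true$
shows that $\cX\ne\emptyset$. Together with the definition of $U$, this proves
that $\cX$ gives $D$.
\end{proof}

We can now show that the operator commutes with restriction.

\begin{lemma}\label{lem:commute}
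If $S'$ is a $T$-theory over $\Phi'$, then
$\Delta_{\Phi'}(S')|\Phi=\Delta_\Phi(S'|\Phi)$.
\end{lemma}

\begin{proof}
Put $\cO'=\Min(S')$ and $\cO=\Min(S'|\Phi)$. By Lemma~\ref{lem:theories}(3),
$\cO$ is the set of reducts of $\cO'$. Tests built from $\Phi$ belong to
$\Lang_\Phi$. So $\Imp_\Phi(\cO)\subseteq\Imp_{\Phi'}(\cO')$, which proves
``$\supseteq$''.

For ``$\subseteq$'' it suffices to extend each model $I$ of
$\Delta_\Phi(S'|\Phi)$ to a model of $\Delta_{\Phi'}(S')$. By
Lemma~\ref{lem:rep}, $\defI$ is given by a non-empty $\cX\subseteq\cl\cO$. Let
$J\in\cX$. Each finite conjunction of $\Lang_\Phi$-literals true in $J$ holds in
a member of $\cO$, and hence in a member of $\cO'$. By compactness, these
literals together with $\Thy(\cO')$ have a model $J'$. Thus $J'\in\cl\cO'$, and
$J$ is its reduct.

Choose such a $J'$ for each $J\in\cX$, and let $D'$ be the valuation given by
$\{J':J\in\cX\}$. It satisfies $\Imp_{\Phi'}(\cO')$ by Lemma~\ref{lem:rep}. It
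extends $\defI$, because $J$ and $J'$ agree on every
$G\in\Phi\subseteq\Lang_\Phi$. So $(\objI,D')$ also satisfies $T$, and it is the
required extension.
\end{proof}

Write $\Delta$ for $\Delta_{\LNot}$. On the full language, it has the same fixed
points as $\Psi$.

\begin{lemma}\label{lem:full}
For every $S\subseteq\LNot$, the set $\Psi(S)$ is a $T$-theory and
$\Delta(S)\subseteq\Psi(S)$. Moreover, $S=\Psi(S)$ iff $S=\Delta(S)$.
\end{lemma}

\begin{proof}
For $U\subseteq\LNot$, let $B(U)$ consist of the following subjective formulae:
\begin{enumerate}
\item the atoms $\Not F$ with $S\models_{\min}\lnot F$;
\item the instances of (CA) and (DA);
\item the formulae $\Not F\leftrightarrow\Not G$ with
$(F\leftrightarrow G)\in U$.
\end{enumerate}
The set $\Cn(T\cup B(\Psi(S)))$ is contained in $\Psi(S)$, and is therefore
closed under (IR). It also contains the generators of $\Psi(S)$ and the axioms.
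Hence
\begin{equation}\label{eq:psi}
\Psi(S)=\Cn\bigl(T\cup B(\Psi(S))\bigr),
\end{equation}
which is a $T$-theory.

To prove $\Delta(S)\subseteq\Psi(S)$, suppose that
$S\models_{\min}\lnot G_1\land\dots\land\lnot G_m\to\lnot G_0$. Put
$H=G_1\lor\dots\lor G_m$, with $H=\false$ if $m=0$. Then
$\Not(\lnot H\land G_0)\in\Psi(S)$. Apply (IR) to the tautology
$H\lor(\lnot H\land G_0)\leftrightarrow H\lor G_0$, and then (DA) to both sides.
This shows that $\Psi(S)$ contains
\[
\Not H\land\Not(\lnot H\land G_0)\ \leftrightarrow\ \Not H\land\Not G_0,
\]
and hence $\Not H\to\Not G_0$. By (DA), or by (CA) if $m=0$, it contains
$\Not G_1\land\dots\land\Not G_m\to\Not H$. So it contains the required
implication.

Next we show
\begin{equation}\label{eq:delta}
B(S)\subseteq\Delta(S).
\end{equation}
The atoms in item 1 and $\Not\false$ are implications with $m=0$ whose tests
hold in $\Min(S)$. The formula $\lnot\Not\true$ holds by convention. An instance
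of (DA) amounts to three implications with tautological tests. A formula in item
3 amounts to two implications whose tests hold in all models of $S$.

If $S=\Psi(S)$, then \eqref{eq:psi} and \eqref{eq:delta} give
$S\subseteq\Delta(S)\subseteq\Psi(S)=S$. If $S=\Delta(S)$, then by
\eqref{eq:delta} the set $S$ contains the generators of $\Psi(S)$ and the
axioms, and it is closed under (IR) and $\Cn$. So
$\Psi(S)\subseteq S=\Delta(S)\subseteq\Psi(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fix}]
If $S$ is a static expansion, Lemmas~\ref{lem:commute} and~\ref{lem:full} give
$\Delta_\Phi(S|\Phi)=\Delta(S)|\Phi=S|\Phi$.

\emph{Every fixed point is a restriction.} Let $U=\Delta_\Phi(U)$, and let $S^0$
be the set of propositional consequences of $U$ in $\LNot$. This is a $T$-theory
with $S^0|\Phi=U$. By Lemma~\ref{lem:commute}, $\Delta(S^0)$ contains $U$, and
hence $S^0$. Put $S^{\alpha+1}=\Delta(S^\alpha)$, with unions at limit ordinals.
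By Lemma~\ref{lem:theories}(2), this is an increasing sequence of $T$-theories.
By induction and Lemma~\ref{lem:commute}, $S^\alpha|\Phi=U$ for all $\alpha$.
The sequence reaches a fixed point of $\Delta$, which is a static expansion with
restriction $U$.

\emph{Restriction reflects inclusion.} Let $S_1,S_2$ be static expansions with
$S_1|\Phi\subseteq S_2|\Phi$. Put $\Phi_0=\Phi$ and
$\Phi_{n+1}=\Lang_{\Phi_n}$. These sets are increasing and admissible, and
$\Lang_{\Phi_n}$ contains all formulae of nesting depth at most $n$. It
therefore suffices to prove $S_1|\Phi_n\subseteq S_2|\Phi_n$ for all $n$.

Assume this for $n$. By the first sentence of the proof,
\[
S_i|\Phi_{n+1}
=\Cn\bigl(T\cup\Imp_{\Phi_{n+1}}(\Min(S_i|\Phi_{n+1}))\bigr)\qquad(i=1,2).
\]
The tests used here belong to $\Lang_{\Phi_n}$. By Lemma~\ref{lem:theories}(3),
such a test holds throughout $\Min(S_i|\Phi_{n+1})$ iff it holds throughout
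$\Min(S_i|\Phi_n)$. By Lemma~\ref{lem:theories}(2),
$\Min(S_2|\Phi_n)\subseteq\Min(S_1|\Phi_n)$. So every implication accepted for
$S_1$ is accepted for $S_2$, which gives the inclusion for $n+1$.

Restriction clearly preserves inclusion. Since it also reflects inclusion, it is
injective. This proves (1).

For (2), note that $T^0$ is the least $T$-theory. By
Lemma~\ref{lem:theories}(2), the sequence $(T^\alpha)$ increases and stays below
every fixed point of $\Delta_\Phi$. It therefore reaches the least fixed point,
which is $\overline T|\Phi$ by (1).
\end{proof}

\section{Proof of the Model-Theoretic Characterization
(Theorem~\ref{th:model})}\label{app:model}

\begin{lemma}\label{lem:val}
For every set $\cO$ of $\Phi$-interpretations,
$\Val(T\cup\Imp_\Phi(\cO))=\Pi(\cl\cO)$. For every $T$-theory $U$ over $\Phi$,
we have $\Val(\Delta_\Phi(U))=\hT(\Val(U))$.
\end{lemma}

\begin{proof}
A valuation lies in $\Val(T\cup\Imp_\Phi(\cO))$ iff it lies in $\Val(T)$ and
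satisfies $\Imp_\Phi(\cO)$. So the first claim is Lemma~\ref{lem:rep}. For the
second, take $\cO=\Min(U)=\Omega(\Val(U))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:model}]
By Lemma~\ref{lem:theories}(2), $\Val$ is injective on $T$-theories and reverses
inclusion in both directions. By Lemma~\ref{lem:val}, it sends fixed points of
$\Delta_\Phi$ to fixed points of $\hT$.

Conversely, let $\cN=\hT(\cN)$, and put $U=\Cn(T\cup\Imp_\Phi(\Omega(\cN)))$.
Lemma~\ref{lem:val} gives $\Val(U)=\cN$, and then $\Val(\Delta_\Phi(U))=\cN$.
Injectivity yields $\Delta_\Phi(U)=U$. Together with Theorem~\ref{th:fix}(1),
this proves (1). Part (2) follows from Lemma~\ref{lem:theories}(1) and~(3).

By (1), the least static expansion corresponds to the greatest fixed point. The
claim about the stages follows by induction. At stage $1$ we use
$\Omega(\Def)=\Omega(\Val(T^0))$ and Lemma~\ref{lem:val}, which also handles
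later successors. At a limit $\lambda$, Lemma~\ref{lem:theories}(1) shows that a
model of $T$ satisfies $T^\lambda$ iff its default part lies in $\Val(T^\alpha)$
for all $\alpha<\lambda$. So
$\Val(T^\lambda)=\bigcap_{\alpha<\lambda}\Val(T^\alpha)$.
\end{proof}

\section{Proof of the Correctness of the Operator without Limits
(Theorem~\ref{th:rational})}\label{app:rational}

We single out valuations that do not change when $\cO$ is replaced by a dense
subset. For finite $A\subseteq\Phi$, let
\[
\cO_A=\{J\in\cO:J\models\lnot G\text{ for all }G\in A\}.
\]
Let $\Pi^0(\cO)$ be the set of valuations in $\Val(T)$ that are given by a
non-empty set of the form $\cO_A$. Clearly $\Pi^0(\cO)\subseteq\Pi(\cO)$. For
rational $T$, these valuations approximate all of $\Pi(\cl\cO)$, and their
minimal models approximate the corresponding minimal models.

\begin{lemma}\label{lem:approx}
Let $T$ be rational, and let $\cO$ be a set of $\Phi$-interpretations.
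\begin{enumerate}
\item $\Pi^0(\cO)$ depends only on $\Thy(\cO)$.
\item $\Mod_T(\Pi(\cl\cO))\subseteq\cl\Mod_T(\Pi^0(\cO))$.
\item $\Omega(\Pi(\cl\cO))\subseteq\cl\Omega(\Pi^0(\cO))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H_A=\bigwedge_{G\in A}\lnot G$. The set $\cO_A$ is non-empty iff
$\lnot H_A\notin\Thy(\cO)$. In that case its valuation makes $\Not G$ true iff
$(H_A\to\lnot G)\in\Thy(\cO)$. This proves (1). Parts (2) and (3) rest on the
following claim.

\smallskip
\emph{Claim. Let $I\in\Mod_T(\Pi(\cl\cO))$, and let $\Lambda$ be a finite set of
default literals true in $I$. Then there is $D\in\Pi^0(\cO)$ with
$(\objI,D)\models T\cup\Lambda$.}
\smallskip

Let $\defI$ be given by the non-empty set $\cX\subseteq\cl\cO$, and put
$A=\{G:\Not G\in\Lambda\}$. If $J\in\cX$ satisfies a formula $F$, it satisfies
$F\land H_A$, and so does some member of $\cO$. Hence $\cX\subseteq\cl(\cO_A)$.
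In particular, $\cO_A$ is non-empty. Let $D$ be the valuation it gives.

By construction, $D$ satisfies the positive members of $\Lambda$. If $\Not G$ is
false in $I$, then $G$ holds in a member of $\cX$, hence in a member of $\cO_A$,
and so $\Not G$ is false in $D$. Thus $D$ satisfies the negative members of
$\Lambda$ too. It also follows that passing from $\defI$ to $D$ only turns
default atoms from true to false. Since $T$ is rational, this preserves its
clauses. So $(\objI,D)\models T$ and $D\in\Pi^0(\cO)$, which proves the claim.

For (2), let $I\in\Mod_T(\Pi(\cl\cO))$ satisfy $F$. Let $\Lambda$ record the
truth values in $I$ of the default atoms of $F$. The claim provides a member of
$\Mod_T(\Pi^0(\cO))$ that satisfies $F$.

For (3), let $I\in\Omega(\Pi(\cl\cO))$ satisfy $F$. By
Proposition~\ref{prop:wit}(2), there is a condition $\Gamma$ true in $I$ with
$T\cup\Gamma\models F$. Apply the claim to the default literals of $\Gamma$. We
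get $(\objI,D)\models T\cup\Gamma$ with $D\in\Pi^0(\cO)$. Let $J$ be a minimal
model of $T$ below $(\objI,D)$. Then $J\in\Omega(\Pi^0(\cO))$. It still
satisfies $\Gamma$, and hence $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rational}]
By Theorem~\ref{th:model}, the restrictions of the static expansions are the
theories $\Thy(\Mod_T(\cN'))$ with $\cN'=\hT(\cN')$. For (1) we show that the
fixed points of $\Theta$ yield the same theories.

Let $\cN=\Theta(\cN)$. Put $\cO=\Omega(\cN)$ and $\cN'=\Pi(\cl\cO)$, so that
$\Pi^0(\cO)\subseteq\cN\subseteq\cN'$. Lemma~\ref{lem:approx}(3) gives
$\cO\subseteq\Omega(\cN')\subseteq\cl\cO$. Hence $\cl\Omega(\cN')=\cl\cO$ and
$\hT(\cN')=\cN'$. By Lemma~\ref{lem:approx}(2), the sets $\Mod_T(\cN)$ and
$\Mod_T(\cN')$ have the same theory.

Conversely, let $\cN'=\hT(\cN')$. Put $\cO=\Omega(\cN')$ and
$\cN_0=\Pi^0(\cO)$, so that $\cN_0\subseteq\cN'=\Pi(\cl\cO)$.
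Lemma~\ref{lem:approx}(3) gives
\[
\Omega(\cN_0)\subseteq\cO\subseteq\cl\Omega(\cN_0).
\]
So $\cO$ and $\Omega(\cN_0)$ have the same theory. By
Lemma~\ref{lem:approx}(1),
\[
\cN_0=\Pi^0(\Omega(\cN_0))\subseteq\Theta(\cN_0).
\]
We also have $\Theta(\cN')\subseteq\hT(\cN')=\cN'$. Thus $\Theta$ maps the
complete lattice of sets between $\cN_0$ and $\cN'$ into itself. By the
Knaster--Tarski theorem it has a fixed point $\cN$ there. By
Lemma~\ref{lem:approx}(2), the sets $\Mod_T(\cN)$ and $\Mod_T(\cN')$ again have
the same theory. This proves (1).

The map $\cN\mapsto\Thy(\Mod_T(\cN))$ reverses inclusion. So $\gfp$ yields the
least of the theories in (1), which is $\overline T|\Phi$. The models of this
theory form $\cl\Mod_T(\gfp)$ by definition. By Lemma~\ref{lem:theories}(3),
they are the reducts of the models of $\overline T$.
\end{proof}

\section{Proofs of the Bounds on the Iteration
(Theorems~\ref{th:omega} and~\ref{th:length})}\label{app:length}

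\begin{proof}[Proof of Theorem~\ref{th:omega}]
By Lemma~\ref{lem:theories}(1), the minimal models of a $T$-theory $S$ are the
models of $T_{\min}\cup S$. So $\Min(T^\alpha)$ equals its closure for every
$\alpha$. By Theorem~\ref{th:model}(3) and induction, the iterations of $\Theta$
and $\hT$ from $\Def$ coincide.

If $T^\omega\models_{\min}F$, then $T_{\min}\cup T^\omega\models F$. By
compactness, $T^n\models_{\min}F$ for some finite $n$. Hence
$T^{\omega+1}=T^\omega$, and both iterations on valuations are constant from
stage $\omega$ on.

Finally, let $S=\Psi(T)$, which is a $T$-theory by Lemma~\ref{lem:full}. Since
$\Min(\overline T)\subseteq\Min(T)$, we have
$S\subseteq\Psi(\overline T)=\overline T$. Suppose that
$S\models_{\min}\lnot F$. By compactness, $(F\to\lnot H)\in S$ for some finite
conjunction $H$ of members of $T_{\min}$. As $T\models_{\min}H$, we have
$\Not\lnot H\in S$. Applying (IR) to $\lnot H\leftrightarrow\lnot H\lor F$, and
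then (DA), gives $\Not F\in S$. Hence $\Delta(S)\subseteq\Psi(S)\subseteq S$.
The iteration of $\Delta$ therefore stays inside $S$, and
$\overline T\subseteq S$ by Theorem~\ref{th:fix}(2).
\end{proof}

For the lower bounds, let $\prec$ be a binary relation on a set $X$. Put
$\rk(x)=\sup\{\rk(y)+1:y\prec x\}$ on its well-founded part, and
$\rk(x)=\infty$ elsewhere. Let $\Phi=\Phi^*$, and consider the normal program
\[
P=\{p_x\gets\Not q_x:x\in X\}\cup\{q_x\gets\Not p_y:y\prec x\}.
\]

\begin{lemma}\label{lem:rank}
If $\delta\le\rk(x)$, then $P^\delta$ contains neither $\Not q_x$ nor
$\lnot\Not p_x$. If $\rk(x)<\infty$, then $\overline P$ contains both.
\end{lemma}

\begin{proof}
Every valuation extends to a model of $P$. In a minimal model, $p_x$ holds iff
$\Not q_x$ does, and $q_x$ holds iff $\Not p_y$ does for some $y\prec x$. For
$J\in\Min(P^\delta)$, the valuation given by $\{J\}$ lies in
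$\Val(P^{\delta+1})$ by Lemma~\ref{lem:val}.

We prove the first claim by induction on $\delta$. Stage $0$ and limit stages
are immediate. Let $\delta+1\le\rk(x)$, and choose $y\prec x$ with
$\delta\le\rk(y)$. By the induction hypothesis and
Proposition~\ref{prop:wit}(1), some $J\in\Min(P^\delta)$ satisfies $\Not p_y$,
and hence $q_x$. The valuation given by $\{J\}$ falsifies $\Not q_x$. Likewise,
some $J'\in\Min(P^\delta)$ falsifies $\Not q_x$, and hence $p_x$. The valuation
given by $\{J'\}$ satisfies $\Not p_x$. So neither formula is in $P^{\delta+1}$.

The second claim follows by induction on $\rk(x)$. Let $U=\overline P|\Phi$,
which is a fixed point of $\Delta_\Phi$. If $\lnot\Not p_y\in U$ for all
$y\prec x$, then $U\models_{\min}\lnot q_x$. So $\Not q_x\in U$ and $p_x\in U$.
The test $\lnot p_x\to\lnot\true$ now holds in $\Min(U)$. Hence $U$ contains
$\Not p_x\to\Not\true$, which is equivalent to $\lnot\Not p_x$.
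\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}]
(1) There are at most $\kappa$ implications over $\Phi$. Every successor step
that changes the theory adds a new one.

(2) For a set $B$ of implications over $\Phi$, let
$E(B)=\Imp_\Phi(\Min(T\cup B))$. The operator $E$ is monotone by
Lemma~\ref{lem:theories}(2). If $B^\alpha$ is its $\alpha$th iterate from
$\emptyset$, then $T^\alpha=\Cn(T\cup B^\alpha)$. By
Proposition~\ref{prop:wit}(3), an implication with test $F$ lies outside $E(B)$
iff there is a condition $\Gamma$ such that $T\cup B\cup\Gamma$ is consistent
and entails $\lnot F$. By compactness, this property is arithmetical in $B$.

We use Spector's theorem \cite{Spe61}: if $E$ is a monotone operator on sets of
natural numbers and the relation $n\in E(B)$ is $\Pi^1_1$, then the least fixed
point of $E$ is $\Pi^1_1$ and is reached in at most $\CK$ steps. This bounds the
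closure ordinal. Taking $\Phi=\LNot$, we see that $\overline T$ is the set of
propositional consequences of a $\Pi^1_1$ set, so it is $\Pi^1_1$.

(3) By Lemma~\ref{lem:rank} and Theorem~\ref{th:fix}(2), the closure ordinal of
$P$ exceeds every rank other than $\infty$. Moreover,
$\Not q_x\in\overline P$ iff $x$ is in the well-founded part of $\prec$. For the
first assertion, let $(X,\prec)$ be the ordinal $\alpha$.

For the second, take a uniformly recursive sequence of trees on $\mathbb N$ such
that the indices of the well-founded trees form a $\Pi^1_1$-complete set, and
the ranks of these trees are unbounded in $\CK$. The primitive recursive trees
form such a sequence, by the normal form for $\Pi^1_1$ sets (see
\cite[Chapter~16]{Rog67}). Let $X$ be their disjoint union, and let $y\prec x$
mean that $y$ is a child of $x$. Then $P$ is recursive, $\overline P$ is
$\Pi^1_1$-hard, and the closure ordinal is at least $\CK$. Part (2) supplies the
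matching upper bounds.
\end{proof}

\end{document}
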